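# A structurally backward stable algorithm for block linear systems with any fixed pattern of repeated and transposed blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider matrices assembled, according to a fixed pattern, from identity matrices and data blocks. The data blocks may be rectangular, symmetric or skew-symmetric, and may occur several times, transposed or not. For all block sizes for which the matrix is square and not identically singular, we prove that its smallest singular value is at least $(d/(2N\Gamma))^C$. Here $N$ is the order, $\Gamma\ge1$ bounds the data, $d$ is the distance to singularity under complex perturbations of the data (capped at 1), and $C$ depends only on the pattern. Hence a small random perturbation that respects the pattern makes the matrix polynomially conditioned with high probability. For real problems we derive a randomized algorithm that computes any prescribed block of the solution that is not identically zero. The output is exact for data of the same structure within $5\varepsilon$ of the given data. The expected cost is $O(N^3)$ operations on words of $O(\log(N\Gamma/\varepsilon))$ bits. The exponent $C$ is not explicit, and the algorithm does not need its value.

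*Keywords:* block matrices; structured backward error; distance to singularity; smoothed analysis; stability.

## 1. Introduction

The equality constrained indefinite least squares (ILSE) problem (Bojanczyk *et al.*, 2003) leads to the linear system

$$\begin{bmatrix}0&0&B\\0&\Sigma&A\\B^T&A^T&0\end{bmatrix}\begin{bmatrix}\lambda\\ \mathbf s\\ \mathbf x\end{bmatrix}=\begin{bmatrix}\mathbf d\\ \mathbf b\\0\end{bmatrix},\qquad \Sigma=\operatorname{diag}(I_p,-I_q).\tag{1.1}$$

Mastronardi & Van Dooren (2014) compute an $\mathbf x$ that is exact for a nearby system of the same form, a property akin to the strong stability of Bunch (1987). Their backward error keeps the zero blocks, keeps $\Sigma$, and perturbs the two copies of $A$ and of $B$ consistently. The proof rests on the fact that the reduced equations for $\mathbf x$ and $\mathbf s$ contain each block only once. The equation for $\lambda$ brings the repetitions back, and $\lambda$ is not covered.

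Repeated blocks occur in most optimality systems, and in the linearization of any matrix formula that uses an argument twice. We show that structural backward stability can be achieved at cubic cost for every fixed pattern of this kind, one solution block at a time.

The main result is a sensitivity bound, Theorem 2.1. It says that the structured and unstructured distances to singularity are polynomially related, with an exponent that does not depend on the block sizes. The structured distance refers to complex perturbations and is essentially the reciprocal of a structured singular value (Doyle, 1982). The two distances coincide for several classical structures (Rump, 2003), but with repeated blocks their ratio is unbounded. Arguments that use only the degree of the determinant give an exponent that grows with the order $N$.

Given this bound, one can perturb the *data* at random and then use an ordinary solver with a constant multiple of the target number of digits. For unstructured matrices, regularization by noise is well established (Sankar *et al.*, 2006; Banks *et al.*, 2023).

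The closest results for repeated blocks come from random matrix theory. After the quadratic case of Cook *et al.* (2022), Han (2026a) proved a polynomial lower bound for $\sigma_{\min}(I+\sum R_i\otimes X_i)$, where the $X_i$ are centred square matrices with independent complex entries. Han (2026b) admits adjoints. Collins *et al.* (2026, Theorem 4.1) allow bounded structured means and a small Ginibre component. These are probabilistic bounds for square blocks of a common order.

Theorem 2.1 holds for every data tuple and for independently varying block sizes. Its probabilistic consequence, Theorem 4.1, allows arbitrary centres, arbitrarily small real noise of bounded density, and noise that is symmetric, skew-symmetric or tied by transposition. It does not require an invertible constant term. To our knowledge neither statement was previously available.

Section 2 gives the definitions and the main theorem. Section 3 describes the algorithm and Section 4 proves its stability. Section 5 proves the main theorem, independently of Sections 3 and 4. Examples and conclusions follow, and three auxiliary lemmas are in the appendix.

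## 2. Background

### 2.1 *Definitions and notation*

Norms are spectral unless marked otherwise. Transposition never includes conjugation.

A *pattern* consists of:

- finitely many *labels*;
- data blocks $X_1,\dots,X_g$, where $X_i$ has a row label $a_i$, a column label $b_i$ and a type, which is general, symmetric or skew-symmetric (the last two require $a_i=b_i$);
- a block array whose block rows and columns carry labels, every label being used. A block with labels $(v,w)$ is a fixed complex linear combination of those $X_i$ and $X_i^T$ that have labels $(v,w)$ and, if $v=w$, of the identity.

A size vector $n$ assigns a dimension $n_v\ge0$ to each label. Let $\mathcal D_n$ be the space of complex tuples $X=(X_i)$ of these sizes and types, with $\|X\|=\max_i\|X_i\|$. The array defines a matrix $M(X)$. We call $n$ *admissible* if $M(X)$ is square and $\det M(X)$ does not vanish identically on $\mathcal D_n$.

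The order of $M(X)$ is denoted by $N$ and assumed positive. The *free entries* of $X$ are its independent scalar entries, of which there are at most $gN^2$. The letter $C$ denotes positive constants that depend only on the pattern.

The structured distance to singularity is

$$d(X)=\min\big\{1,\ \inf\{\|\Delta\|:\Delta\in\mathcal D_n,\ \det M(X+\Delta)=0\}\big\}.$$

**Theorem 2.1** For every pattern there is a constant $C$ such that, for all admissible $n$, all $X\in\mathcal D_n$ and all $\Gamma\ge\max(1,\|X\|)$,

$$\left(\frac{d(X)}{2N\Gamma}\right)^{C}\le\sigma_{\min}(M(X))\le C\,\Gamma\, d(X).\tag{2.1}$$

The upper bound follows at once from $\|M(X)\|\le C\Gamma$ and $\|M(X+\Delta)-M(X)\|\le C\|\Delta\|$.

### 2.2 *Congruence and scaling*

Replace each identity with label $v$ by a symmetric matrix $S_v$. This gives a matrix $L(S,X)$ that is linear in $(S,X)$, with $L(I,X)=M(X)$. For square matrices $G_v$,

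$$L\big((G_v^TS_vG_v),(G_{a_i}^TX_iG_{b_i})\big)=G_{\rm row}^T\,L(S,X)\,G_{\rm col},\tag{2.2}$$

where $G_{\rm row}$ and $G_{\rm col}$ are block diagonal, with blocks $G_v$ according to the labels. The transformation preserves the types. We use it to restore perturbed identities, in the way that Mastronardi & Van Dooren (2014, Lemma A.1) restore $\Sigma$.

Our backward errors are absolute. If all data blocks have norms in $[1/\Gamma,\Gamma]$, replacing $\varepsilon$ by $\varepsilon/\Gamma$ makes them relative to each block and at most doubles the word length.

## 3. Solution of the block linear system

Let the coefficients of the pattern be real binary floating point numbers. Let $n$ be admissible, let $X$ be real with $\|X\|\le\Gamma$, $\Gamma\ge1$, and let $0<\varepsilon\le1/2$. The matrix $M(X)$ itself may be singular. The task is to compute a prescribed block $W(X)$ of $M(X)^{-1}$, assumed not to vanish identically on $\mathcal D_n$.

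This includes linear systems $M(X)y=f$. Regard the nonzero blocks of $f$ as additional general data, with a new column label of size one. Each block $y_j$ of the solution is then a block of the inverse of

$$\begin{bmatrix}M(X)&-f\\0&1\end{bmatrix}.\tag{3.1}$$

Let $\tau$ be the largest power of two not exceeding $\varepsilon/(2N\Gamma)$. For $t=2,4,8,\dots$, put $u=\tau^t$ and perform the following steps until a result is accepted. Overflow and underflow are assumed not to occur.

**Step 1. Perturbing the data.** Round each free entry of $X$ to a multiple of $u$. Add a fresh, independent, uniformly chosen multiple of $u$ in $[-\tau,\tau)$. Call the result $\tilde X$.

**Step 2. Inverting the matrix.** Compute an approximate inverse $R$ of $M(\tilde X)$ by Householder QR with unit roundoff $u$, ignoring the structure. Round its entries to multiples of $u$. Reject if the computation breaks down or an entry exceeds $1/u$ in modulus.

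**Step 3. Testing the result.** Form $E=I-M(\tilde X)R$ exactly. Let $R_W$ be the block of $R$ corresponding to $W$. Accept if

$$\|E\|_F\le\tfrac12,\qquad 8\|E\|_F\|R\|_F<\tau\|R_W\|_F.\tag{3.2}$$

Both tests are done exactly after squaring. On acceptance, return $\hat W$, obtained by rounding the entries of $R_W$ with relative error at most $\tau/4$.

A *word* has $O(\log(1/\tau))$ bits. The numbers in round $t$ occupy $O(t)$ words, so that round costs $O(t^2N^3)$ word operations.

## 4. Stability

We first determine the effect of structured noise.

**Theorem 4.1** Let $n$ be admissible and $X=X^0+G$, with $X^0\in\mathcal D_n$ fixed. Suppose that the free entries of $G$ are independent real random variables with densities bounded by $b\ge1$. Then, for all $\Gamma\ge1$ and $\eta>0$,

$$\Pr\{\|X\|\le\Gamma,\ \sigma_{\min}(M(X))\le\eta\}\le C\,b\,\Gamma N^7\eta^{1/C}.$$

*Proof.* By (2.1), the event implies $d(X)\le\rho:=2N\Gamma\eta^{1/C}$. If $\rho\ge1$ the claim is trivial. Otherwise $\det M$ has a complex zero whose free entries are within $\rho$ of those of $X$. Apply Lemma A.2 with at most $gN^2$ variables. □

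**Theorem 4.2** Under the assumptions of Section 3, the following hold.

1. Every accepted result satisfies $\|\tilde X-X\|\le\varepsilon$, the matrix $M(\tilde X)$ is nonsingular, and $\|\hat W-W(\tilde X)\|\le\varepsilon\|W(\tilde X)\|$.
2. The expected cost is at most $CN^3$ word operations.
3. If $W$ is the solution block $y_j$ in (3.1), then $\hat W$ is exactly the $j$th block of the solution of a nonsingular system $M(X')y'=f'$. The data $(X',f')$ are real, have the same types and zero blocks of $f$, and lie within $5\varepsilon$ of $(X,f)$.

*Proof.* 1. Step 1 changes each entry by at most $2\tau$, so $\|\tilde X-X\|\le2N\tau\le\varepsilon$. By (3.2), $M(\tilde X)^{-1}=R(I-E)^{-1}$ and

$$\|W(\tilde X)-R_W\|_F\le2\|E\|_F\|R\|_F<\tfrac{\tau}{4}\|R_W\|_F.$$

Including the final rounding, we obtain

$$\|\hat W-W(\tilde X)\|_F\le\tau\|W(\tilde X)\|_F,\tag{4.1}$$

which implies the claim.

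2\. We may regard the noise in Step 1 as obtained by rounding down a tuple $G$ whose free entries are uniform on $[-\tau,\tau)$. Then $\|\tilde X-(X+G)\|\le2Nu$. Since $N\Gamma\le1/\tau$, Theorem 4.1 gives $\|M(X+G)^{-1}\|\le\tau^{-C}$ with probability at least $15/16$.

To bound $W$ from below, border $M$ by one column and one row, with zero corner entry. Let the column contain a new data vector $x$ and the row a new data vector $z^T$, placed so that the Schur complement is $-z^TWx$. The sizes of this new pattern $M'$ are admissible because $W\not\equiv0$.

For the analysis only, draw the entries of $x$ and $z$ like those of $G$. The corner entry of $M'^{-1}$ is $-1/(z^TWx)$, and $\|x\|,\|z\|\le1$. Hence Theorem 4.1 gives

$$\|W(X+G)\|\ge\sigma_{\min}(M')\ge\tau^{C}$$

with probability at least $15/16$.

Suppose both events occur and $t$ exceeds a suitable constant. Then both bounds hold at $\tilde X$, with a larger $C$. Each column computed in Step 2 solves a system whose matrix and right-hand side have normwise relative errors $O(N^3u)$ (Higham, 2002, Theorem 19.5). Therefore

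$$\|R\|_F\le\tau^{-C},\qquad\|E\|_F\le u\tau^{-C},\qquad\|R_W\|_F\ge\tau^{C}.$$

So there is a $t_0$, depending only on the pattern, such that each round with $t\ge t_0$ accepts with probability at least $7/8$. The cost bound grows by a factor of four per round, so the expected total is $O(t_0^2N^3)$.

3\. Let $y$ solve $M(\tilde X)y=\tilde f$, and let $v$ be the label of $y_j$. By (4.1), $\hat W=\gamma Qy_j$, where $|\gamma-1|\le\tau$ and $Q$ is a plane rotation, or the identity, with $\|Q-I\|\le2\tau$.

Apply (2.2) with $G_v=Q^T$ and all other $G_w=I$. The identities are unchanged, and we obtain $X'$ with $M(X')=G_{\rm row}^TM(\tilde X)G_{\rm col}$. Put $y'=\gamma G_{\rm col}^Ty$ and $f'=\gamma G_{\rm row}^T\tilde f$. Then $M(X')y'=f'$ and $y'_j=\hat W$. Each data block has moved by at most a further $8\tau\Gamma\le4\varepsilon$. □

**Remark 4.3** For one right-hand side, exact rational solution by $p$-adic lifting (Dixon, 1982) has a similar cost up to logarithmic factors, but it produces numbers of order $N$ words. Theorem 4.2 shows that a standard floating point solver with a bounded expected number of words suffices. It also delivers a whole block of the inverse for a single perturbation of the data.

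## 5. Sensitivity

We deduce Theorem 2.1 from the case of one repeated symmetric block added to an arbitrary matrix.

**Theorem 5.1** For each $s\ge1$ there is a constant $c_s$ with the following property. If $K\in\mathbb C^{sm\times sm}$ and $T\ge\max(2,m,\|K\|)$, then some complex symmetric $Y$ of order $m$ satisfies

$$\|Y\|\le1/T,\qquad\|(K+I_s\otimes Y)^{-1}\|\le T^{c_s}.$$

The idea is that a counterexample has approximate null vectors for all small $Y$. Differentiating them with respect to $Y$ forces $K$ to be block triangular up to a term of bounded rank, which permits induction on $s$.

Han (2026a) also separates reducible and irreducible cases, using exact invariant subspaces and a net argument. The differentiation used here is in the spirit of the dimension counts for general quiver representations in Schofield (1992).

### 5.1 *Linear algebra with polynomial bounds*

Suppose Theorem 5.1 fails for some $s$. Then for each $k$ there is a triple $(m_k,K_k,T_k)$ for which the exponent $k$ does not suffice. To avoid tracking tolerances we use Robinson's asymptotic numbers (Lightstone & Robinson, 1975).

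Fix the sequence $T=(T_k)$ and a free ultrafilter on $\mathbb N$. Statements about sequences are understood to hold on a set in the ultrafilter. A sequence of scalars, vectors or matrices is *moderate* if its norms are at most $T^c$ for some constant $c$. It is *negligible* if its norms are at most $T^{-c}$ for every $c$. From now on we work with moderate sequences modulo negligible ones.

The scalars form a field $\mathbb F$, because a non-negligible scalar has a moderate reciprocal. This field is algebraically closed, because monic polynomials with moderate coefficients have moderate roots.

For any sequence of dimensions $m_k\le T_k$, the vectors form an $\mathbb F$-vector space $\mathcal V$, possibly of infinite dimension. The form $x^Ty$ is nondegenerate on $\mathcal V$, as one sees by taking $y=\bar x$. The symmetric matrices of order $m_k$ form a space $\mathcal S$. Matrices with $s$ block rows and columns act on $\mathcal V^s=\mathbb F^s\otimes\mathcal V$. *Invertible* now means having a moderate inverse, a property unaffected by negligible changes.

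The singular value decomposition gives two facts.

**(F1)** *A matrix of finite rank over $\mathbb F$ has representatives of bounded rank.* Indeed, some fixed singular value $\sigma_j$ must be negligible, since otherwise the singular vectors give arbitrarily many independent vectors in the range. Truncate the decomposition there.

**(F2)** *A square matrix whose range has finite codimension has a finite-dimensional kernel.* If its $j$ smallest singular values are negligible, the left singular vectors give $j$ independent functionals vanishing on the range. So $j$ is bounded, and the matrix differs from an invertible one by a term of bounded rank.

A *ball* is a sequence of balls of symmetric matrices, with moderate centres $Y^0_k$ and non-negligible radii $r_k\le1$. A *point* of it is a sequence with $\|Y_k-Y_k^0\|\le r_k-T_k^{-c}$ for some $c$. A *family* is a sequence of polynomial maps whose suprema on these balls are moderate. By Cauchy's estimate, its derivative at a point is a well-defined $\mathbb F$-linear map on $\mathcal S$.

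**(F3)** *If a family vanishes at every point, so does its derivative.* Around a given point, take closed balls of radius $T^{-c-1}$. The maximizers of the family on them form a point, so the maxima are negligible. Now apply Cauchy's estimate.

Call $K$ *regular* if for every $c$ there is a symmetric $Y$ with $\|Y\|\le T^{-c}$ such that $K+I_s\otimes Y$ is invertible. Empty matrices count as regular. Our sequence of counterexamples is not regular. We shall reach a contradiction by proving that every $K$ is regular, for all $s$ and all $m_k\le T_k$.

### 5.2 *Almost invariant subspaces*

A *compression* of $K$ is a matrix $(I_s\otimes Q)^TK(I_s\otimes Q)$, where $Q$ has orthonormal columns.

**Lemma 5.2** If $K-K^\circ$ has finite rank and all compressions of $K^\circ$ are regular, then $K$ is regular.

*Proof.* By (F1) there is a unitary matrix $[Q,Q']$ such that $(K-K^\circ)(I_s\otimes Q)=0$ and $Q'$ has a fixed number $j$ of columns. Congruence by $I_s\otimes[Q,Q']$ preserves regularity. After this congruence and a reordering, the leading diagonal block $K_{11}$ of $K$ is a compression of $K^\circ$, and the trailing block has order $sj$.

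Given $c$, choose a symmetric $Y_1$ with $\|Y_1\|\le T^{-c}$ such that $K_{11}+I_s\otimes Y_1$ is invertible. The resulting Schur complement is an $sj\times sj$ matrix over $\mathbb F$. It becomes invertible on adding $\theta I$ for at least one of the distinct values $\theta=T^{-c}/\ell$, $1\le\ell\le sj+1$. Take $Y=\operatorname{diag}(Y_1,\theta I_j)$. □

A subspace $\mathcal X\subset\mathbb F^s$ is *almost invariant* for $K$ if the induced map $\mathcal X\otimes\mathcal V\to(\mathbb F^s/\mathcal X)\otimes\mathcal V$ has finite rank. Adding $I_s\otimes Y$ to $K$ does not change this map. We call $K$ *irreducible* if only $0$ and $\mathbb F^s$ are almost invariant.

The *support* of $z=(z_1,\dots,z_s)\in\mathcal V^s$ is

$$\operatorname{supp}z=\{(l^Tz_1,\dots,l^Tz_s):l\in\mathcal V\}.$$

It is the smallest $\mathcal X$ with $z\in\mathcal X\otimes\mathcal V$. Its dimension is that of the span of $z_1,\dots,z_s$.

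**Lemma 5.3** Let a family $z$ satisfy $(K+I_s\otimes Y)z(Y)=0$ at every point of a ball. At a point where $\dim\operatorname{supp}z(Y)$ is largest, the support is almost invariant for $K$.

*Proof.* Change the basis of $\mathbb F^s$ so that, at this point, $z_1,\dots,z_r$ are independent and $z_\alpha=0$ for $\alpha>r$. Put $Z=[z_1,\dots,z_r]$, and choose $P$ with $r$ columns in $\mathcal V$ such that $P^TZ=I_r$. Write $z'(\Delta)$ for the derivative in the direction $\Delta\in\mathcal S$.

Let $\alpha>r$, and let $l\in\mathcal V$ satisfy $l^TZ=0$. By maximality of $r$, the family

$$\det\big([P,l]^T[z_1(Y),\dots,z_r(Y),z_\alpha(Y)]\big)$$

vanishes at every point. At the chosen point the matrix inside is $\operatorname{diag}(I_r,0)$, so (F3) gives $l^Tz'_\alpha(\Delta)=0$. Hence $z'_\alpha(\Delta)$ lies in the column span of $Z$. Consequently

$$\mathcal S_0=\{\Delta\in\mathcal S:z'_\alpha(\Delta)=0\text{ for all }\alpha>r\}$$

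has finite codimension in $\mathcal S$.

If $V\in\mathcal V^r$ satisfies the $r^2$ conditions $V^TZ=0$, then $\Delta=VP^T+PV^T$ gives $\Delta Z=V$. Thus $\mathcal SZ$ has finite codimension in $\mathcal V^r$, and so does $\mathcal S_0Z$.

Partition $K+I_s\otimes Y$ into blocks $K_{ij}$, $i,j=1,2$, after the first $r$ block rows and columns. For $\Delta\in\mathcal S_0$ we may regard $z'(\Delta)$ as an element of $\mathcal V^r$. Differentiating the equation for $z$ gives

$$K_{11}z'(\Delta)=-\Delta Z,\qquad K_{21}z'(\Delta)=0.$$

Hence $K_{11}(\ker K_{21})$ has finite codimension in $\mathcal V^r$. By (F2), $\ker K_{11}$ is finite-dimensional. The map

$$\mathcal V^r/\ker K_{21}\longrightarrow\mathcal V^r/K_{11}(\ker K_{21})$$

induced by $K_{11}$ therefore has finite-dimensional kernel and target. Its domain is then finite-dimensional, so $K_{21}$ has finite rank. □

**Lemma 5.4** Let $K_1,K_2$ be irreducible on $\mathcal V^s$, and let $\Omega\in GL_s(\mathbb F)$. Suppose that two families satisfy, at every point of a ball,

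$$u_i\ne0,\qquad(K_i+I_s\otimes Y)u_i=0,\qquad u_1^T(\Omega\otimes\Delta)u_2=0\quad\text{for all }\Delta\in\mathcal S.$$

Then there is $S\in GL_s(\mathbb F)$ such that $\Omega S$ is skew-symmetric, $(S\otimes I)K_1-K_2(S\otimes I)$ has finite rank, and $u_2=(S\otimes I)u_1$ at some point.

*Proof.* By Lemma 5.3, at some point the support $\mathcal X\subset\mathbb F^s\oplus\mathbb F^s$ of $(u_1,u_2)$ is almost invariant for $K_1\oplus K_2$. Taking $\Delta=ll^T$ shows that the nondegenerate quadratic form $x_1^T\Omega x_2$ vanishes on $\mathcal X$. Hence $\dim\mathcal X\le s$.

The projection of $\mathcal X$ on the $i$th summand is nonzero and almost invariant for $K_i$, so it equals $\mathbb F^s$. Thus $\mathcal X=\{(x,Sx)\}$ with $S$ invertible. The three assertions follow, respectively, from the vanishing of the form, from almost invariance, and from $(u_1,u_2)\in\mathcal X\otimes\mathcal V$. □

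### 5.3 *Proof of Theorem 5.1*

Let $s$ be smallest such that a nonregular matrix exists, for some sequence of dimensions $m_k\le T_k$.

**Step 1. Every nonregular $K$ with $s$ block rows is irreducible.** Otherwise, change the basis of $\mathbb F^s$ so that $K$ differs by finite rank from a block triangular $K^\circ$ whose two diagonal blocks have fewer than $s$ block rows. Every compression of $K^\circ$ has the same triangular form.

By minimality of $s$, an arbitrarily small $Y$ makes the first diagonal block of such a compression invertible, say with inverse bounded by $T^{c'}$. A further arbitrarily small change of $Y$, of norm at most $T^{-c'-1}$, makes the second block invertible and keeps the first so. All compressions are therefore regular, and Lemma 5.2 makes $K$ regular, a contradiction.

**Step 2. Null families.** Let $K$ be nonregular. There is a $c$ such that $K+I_s\otimes Y$ is not invertible for any symmetric $Y$ with $\|Y\|\le T^{-c}$.

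For each $k$, apply Lemma A.1 to the nonzero polynomial $\operatorname{adj}(K+I_s\otimes Y)$ on $\|Y\|\le T^{-c}/2$, measuring its values by the largest modulus of an entry. Dividing by the maximum gives a family $H(Y)$ on a ball of radius $T^{-c}/(16sm)$. Its entries are bounded by $3/2$, and one entry $H_{pq}$ has modulus at least $1/2$ throughout.

We have $(K+I_s\otimes Y)H=H(K+I_s\otimes Y)=\delta(Y)I$ for a scalar family $\delta$. This scalar vanishes at every point, since otherwise $H/\delta$ would be a moderate inverse. Differentiating the first product and multiplying on the left by $H$ gives

$$H(I_s\otimes\Delta)H=0\qquad\text{for all }\Delta\in\mathcal S.\tag{5.1}$$

**Step 3. Reduction to a skew-symmetric matrix.** Both $K$ and $K^T$ are nonregular, hence irreducible. By (5.1), Lemma 5.4 applies to them with $u_1=He_q$, $u_2=H^Te_p$ and $\Omega=I$. It gives an invertible skew-symmetric $J$ such that $\mathbf JK-K^T\mathbf J$ has finite rank, where $\mathbf J=J\otimes I$.

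Put $K^\circ=(K+\mathbf J^{-1}K^T\mathbf J)/2$. Then $K-K^\circ$ has finite rank and $\mathbf JK^\circ$ is skew-symmetric. The latter property passes to compressions. By Lemma 5.2 some compression of $K^\circ$ is nonregular.

Rename this compression $K$. It is irreducible by Step 1. Choose representatives for which $J$ and $\mathbf JK$ are exactly skew-symmetric.

**Step 4. The contradiction.** Construct $H$ for the new $K$ as in Step 2, and put $F=H\mathbf J^{-1}$. Wherever the complex matrix $\mathbf JK+J\otimes Y$ is nonsingular, $F(Y)$ is a scalar multiple of its inverse. By continuity, $F(Y)$ is skew-symmetric for all symmetric $Y$.

Some entry $F_{pq}$ is nonzero at the centre of the ball, and hence at all points of a smaller ball. There the null vectors $u_1=Fe_p$ and $u_2=Fe_q$ are independent, because their rows $p,q$ have determinant $F_{pq}^2$. By (5.1), $F(J\otimes\Delta)F=0$, and so $u_1^T(J\otimes\Delta)u_2=0$.

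Apply Lemma 5.4 with $K_1=K_2=K$ and $\Omega=J$. We obtain $u_2=(S\otimes I)u_1$ at some point, where $S\otimes I$ commutes with $K$ up to finite rank. Let $\mu\in\mathbb F$ be an eigenvalue of $S$. On $\ker(S-\mu I)\otimes\mathcal V$, the map $((S-\mu I)\otimes I)K$ equals this commutator. The eigenspace is therefore almost invariant, and irreducibility gives $S=\mu I$. This contradicts the independence of $u_1$ and $u_2$. □

### 5.4 *Proof of Theorem 2.1*

We return to ordinary complex matrices.

**Step 1. Several repeated blocks.** For fixed $s_1,\dots,s_h$, Theorem 5.1 extends to $K+\bigoplus_jI_{s_j}\otimes Y_j$, with symmetric $Y_j$ of arbitrary orders $m_j\le T$. Choose $Y_1$ so that the first diagonal block has inverse bounded by $T^{c_{s_1}}$. Its Schur complement has norm at most $T'=T^{c_{s_1}+3}$. Continue by induction on $h$, with $T'$ in place of $T$, and use the block inverse formula. The final exponent depends only on $s_1,\dots,s_h$.

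**Step 2. Well-conditioned data near any data.** We claim that for $\|X\|\le2\Gamma$ and $0<\epsilon\le1$ there is $\tilde X\in\mathcal D_n$ with

$$\|\tilde X-X\|\le\epsilon,\qquad\|M(\tilde X)^{-1}\|\le(2N\Gamma/\epsilon)^C.\tag{5.2}$$

By Lemma A.3, $n=\sum_jm_jn^{(j)}$, where the $n^{(j)}$ come from a fixed finite list of nonzero admissible vectors. Fix, once and for all, data $X^{(j)}$ of size $n^{(j)}$ for which $M_j=M(X^{(j)})$ is nonsingular. Let $s_j$ be the order of $M_j$. For symmetric $Y_j$ of order $m_j$, put

$$\Delta S_v=\bigoplus_jI_{n_v^{(j)}}\otimes Y_j,\qquad\Delta X_i=\bigoplus_jX_i^{(j)}\otimes Y_j.$$

Since $Y_j^T=Y_j$, these matrices have the required types, and

$$L(\Delta S,\Delta X)=\Pi_1\Big(\bigoplus_jM_j\otimes Y_j\Big)\Pi_2$$

for permutation matrices $\Pi_1,\Pi_2$ independent of the $Y_j$. With $P=\Pi_1\bigoplus_j(M_j\otimes I)$ and $K=P^{-1}M(X)\Pi_2^T$, we get

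$$L(I+\Delta S,X+\Delta X)=P\Big(K+\bigoplus_jI_{s_j}\otimes Y_j\Big)\Pi_2.$$

Here $\|P^{-1}\|\le C$ and $\|K\|\le C\Gamma$. Choose the $Y_j$ by Step 1 with $T=C_0N\Gamma/\epsilon$, for a large constant $C_0$.

The binomial series defines symmetric matrices $G_v=(I+\Delta S_v)^{-1/2}=I+O(1/T)$. By (2.2), the data $\tilde X_i=G_{a_i}(X_i+\Delta X_i)G_{b_i}$ satisfy

$$M(\tilde X)=G_{\rm row}^T\,L(I+\Delta S,X+\Delta X)\,G_{\rm col}.$$

Moreover $\|\tilde X-X\|\le C\Gamma/T$. This proves (5.2).

**Step 3. Transfer to the given data.** Let $d=d(X)>0$, the case $d=0$ being trivial. If $\|\Delta\|\le d/(2N)$, the polynomial $\zeta\mapsto\det M(X+\zeta\Delta)$ has degree at most $N$ and no zero in $|\zeta|<2N$. Factoring it gives

$$|\det M(X+\Delta)|\le\Big(1+\frac1{2N}\Big)^N|\det M(X)|\le2|\det M(X)|.$$

Let $X^0$ maximize $\|\operatorname{adj}M\|$ on the ball of radius $d/(4N)$ about $X$. Apply (5.2) at $X^0$ with $\epsilon=d/(32N^2)$. The resulting $\tilde X$ is within $d/(2N)$ of $X$. By Lemma A.1, $\|\operatorname{adj}M(\tilde X)\|\ge\frac12\|\operatorname{adj}M(X)\|$. Hence

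$$\|M(X)^{-1}\|\le4\|M(\tilde X)^{-1}\|\le4(64N^3\Gamma/d)^C.$$

Enlarging $C$ gives (2.1). □

## 6. Examples

### 6.1 *Augmented systems*

System (1.1) is a pattern once $A$ is split into its first $p$ and last $q$ rows. Theorem 4.2 applies to $\mathbf x$ or to $\lambda$, provided the chosen block is not identically zero, and it leaves $\Sigma$ and the zero blocks intact. The computed $\mathbf x$ is the minimizer whenever the nearby problem satisfies the usual definiteness condition.

For $\mathbf x$ in (1.1), the method of Mastronardi & Van Dooren is much cheaper. The present result continues to apply when any fixed number of such systems share their data and are coupled.

### 6.2 *Matrix formulas*

Consider a fixed formula built from data blocks, their transposes and identities by linear combinations, products and inverses. It can be written as $U^TM(X)^{-1}V$, with constant block matrices $U,V$, by a standard construction (see Hrubeš & Wigderson, 2015). Sums, products and inverses use, respectively,

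$$\begin{bmatrix}M_1&0\\0&M_2\end{bmatrix},\qquad\begin{bmatrix}M_1&-V_1U_2^T\\0&M_2\end{bmatrix},\qquad\begin{bmatrix}M&V\\U^T&0\end{bmatrix}.$$

The value of the formula is the upper right block of

$$\begin{bmatrix}I&-U^T&0\\0&M&-V\\0&0&I\end{bmatrix}^{-1}.$$

Suppose the scalars in the formula are real floating point numbers. For all sizes at which the formula is somewhere defined and nonzero, Theorem 4.2 evaluates it in expected cubic time. The result has relative error at most $\varepsilon$ with respect to one $\varepsilon$-perturbation of each argument, however often that argument occurs.

Theorem 4.1 also applies to a polynomial $p$ without constant term. Whenever $\det p(X)\not\equiv0$ for matrices of order $m$, splitting normalized complex Ginibre matrices into real and imaginary parts gives

$$\Pr\{\sigma_{\min}(p(X))\le\eta\}\le C\Gamma m^{8}\eta^{1/C}+\Pr\{\|X\|>\Gamma\}.$$

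This is the estimate asked for in Question 1.6 of Han (2026a).

### 6.3 *Dependence on the pattern*

Let $M(x)$ be bidiagonal of order $s$, with $x\in(0,1)$ on the diagonal and ones above it. Then $d(x)=x$ and $\sigma_{\min}(M(x))\le x^s$. Letting $x\to0$ shows that $C\ge s$ for this pattern, so no linear bound is possible in general. Taking $x=1/2$ and $s\to\infty$ shows that no polynomial bound holds when the number of blocks is unrestricted.

## 7. Conclusions

For a fixed block pattern, the complex structured distance to singularity controls the smallest singular value through a power law whose exponent is independent of all block sizes. Structured noise therefore regularizes every such system that is not identically singular. For real problems this yields a randomized cubic algorithm that is backward stable in the strict sense for any one prescribed solution block that is not identically zero.

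The proof gives no numerical value for the exponent, and we make no claim about the practical efficiency of the algorithm. Whether $c_s$ in Theorem 5.1 can be taken polynomial in $s$ is left open.

## Appendix

### A.1 *A polynomial near its maximum*

The following is a form of Bernstein's inequality.

**Lemma A.1** Let $P$ be a polynomial map of degree at most $N$, $N\ge1$, between finite-dimensional complex normed spaces. Let $\|P\|$ attain its maximum $\mu$ over $\|z\|\le r$ at $z_0$. Then $\|P(z_0+h)-P(z_0)\|\le\mu/2$ whenever $\|h\|\le r/(8N)$.

*Proof.* The maximum principle, applied to $\zeta^NP(z/\zeta)$ with $\|z\|=r$, gives $\|P(w)\|\le\mu(\|w\|/r)^N$ for $\|w\|\ge r$. Hence $\|P\|\le e\mu$ within distance $r/N$ of $z_0$. Schwarz's lemma bounds the difference by $(e+1)\mu N\|h\|/r$. □

### A.2 *Distance from a random real point to a complex hypersurface*

Estimates of this kind are well known (see Bürgisser *et al.*, 2008). We prove the version needed here.

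**Lemma A.2** Let $p\ne0$ be a polynomial of degree at most $N$ on $\mathbb C^D$. Let $\xi$ have independent real entries with densities bounded by $b$. The probability that $p(\xi+h)=0$ for some complex $h$ with $\|h\|_\infty\le\rho$ is at most $8N^2D^2b\rho$.

*Proof.* Put $r=4ND\rho$. Let $\phi_j$ be the mean of

$$\log|p(\xi+r(e^{i\theta_1},\dots,e^{i\theta_j},0,\dots,0))|$$

over the angles. By Jensen's formula, $\phi_j-\phi_{j-1}$ is the mean of $\sum_w\log^+(r/|\xi_j-w|)$. Here $w$ runs over at most $N$ roots in the $j$th variable, and these do not depend on $\xi_j$. Each term has expectation at most $b\int\log^+(r/|x|)\,dx=2br$. By Markov's inequality, $\phi_D-\phi_0\le1$ and $p(\xi)\ne0$ outside an event of probability at most $2NDbr=8N^2D^2b\rho$.

Mahler's (1962) inequality bounds the modulus of the coefficient of $z^\alpha$ in $q(z)=p(\xi+rz)$ by $e^{\phi_D}\prod_j\binom N{\alpha_j}$. Outside the exceptional event, $\|z\|_\infty\le1/(4ND)$ therefore implies

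$$|q(z)-q(0)|\le e\,(e^{1/4}-1)\,|q(0)|<|q(0)|.$$

So $q$ has no zero there. □

### A.3 *Admissible sizes*

We use the following theorem (Garg *et al.*, 2020, Theorem 1.4). Let $\mathcal L$ be a linear space of complex square matrices such that $\dim\mathcal L\mathcal U\ge\dim\mathcal U$ for every subspace $\mathcal U$, where $\mathcal L\mathcal U$ is the span of all images. Then $\mathcal L\otimes\mathbb C^{\ell\times\ell}$ contains a nonsingular matrix for some $\ell$.

**Lemma A.3** For every pattern there is a finite list of admissible size vectors of which every admissible vector is a nonnegative integer combination.

*Proof.* Let $p_v$ and $q_v$ count the block rows and block columns with label $v$. After permutations,

$$L(S,X)=\sum_e\alpha_e\otimes Z_e.$$

Here $Z_e$ runs through the $S_v$, the $X_i$ and the transposes of the general $X_i$. If $Z_e$ has labels $(v,w)$, then $\alpha_e\in\mathbb C^{p_v\times q_w}$ and the term is placed in position $(v,w)$. Let $\mathcal L_n$ be the space of all such sums with the $Z_e$ independent and unrestricted.

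Let $\mathcal C$ be the cone of real vectors $n\ge0$ satisfying $\sum p_vn_v=\sum q_vn_v$ and

$$\sum_vn_v\dim U_v\le\sum_vn_v\dim U'_v\tag{A.1}$$

for all subspaces $U_v\subset\mathbb C^{q_v}$, $U'_v\subset\mathbb C^{p_v}$ such that $\alpha_eU_w\subset U'_v$ whenever $e$ has labels $(v,w)$. Only finitely many distinct inequalities occur, so $\mathcal C$ is a rational polyhedral cone. It contains every admissible $n$, because a nonsingular $M(X)$ maps $\bigoplus U_v\otimes\mathbb C^{n_v}$ injectively into $\bigoplus U'_v\otimes\mathbb C^{n_v}$.

We next show that every integer $n\in\mathcal C$ has an admissible positive multiple. The space $\mathcal L_n$ is stable under right multiplication by $\bigoplus I\otimes G_v$ for arbitrary $G_v$. Thus $\mathcal L_n\mathcal U$ is unchanged when $\mathcal U$ is enlarged to the smallest space $\bigoplus U_v\otimes\mathbb C^{n_v}$ containing it, with $U_v=0$ if $n_v=0$. The image of that space is $\bigoplus U'_v\otimes\mathbb C^{n_v}$, where $U'_v=\sum_e\alpha_eU_w$. By (A.1) and the quoted theorem, $\mathcal L_{\ell n}$ contains a nonsingular matrix for some $\ell$.

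To impose the ties, we double the sizes. Put $\tilde Z_e=Z_e^T$ for a symmetric block and $\tilde Z_e=-Z_e^T$ for a skew-symmetric one. If $e,e'$ correspond to a general block and its transpose, put $\tilde Z_e=Z_{e'}^T$ and $\tilde Z_{e'}=Z_e^T$. The matrices

$$\begin{bmatrix}0&Z_e\\ \tilde Z_e&0\end{bmatrix}$$

form a valid pair $(S,X)$ of size $2\ell n$. Up to permutations, $L(S,X)$ is the direct sum of $\sum\alpha_e\otimes Z_e$ and $\sum\alpha_e\otimes\tilde Z_e$.

Since $Z\mapsto\tilde Z$ is a linear bijection, a generic $Z$ makes both sums and all the $S_v$ nonsingular. A nonsingular complex symmetric matrix is congruent to $I$, so (2.2) shows that $2\ell n$ is admissible.

It follows that $\mathcal C$ is generated as a cone by finitely many admissible vectors $\nu_1,\dots,\nu_h$. Every integer point of $\mathcal C$ has the form $\nu_0+\sum k_j\nu_j$, with integers $k_j\ge0$ and $\nu_0$ in a fixed finite set. For each $\nu_0$, Dickson's lemma shows that the tuples $(k_j)$ giving admissible vectors have finitely many minimal elements. The corresponding vectors, together with $\nu_1,\dots,\nu_h$, form the required list. □
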